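# Lower Bounds on the Size of Cross-Fitted Anderson–Rubin Tests with Generated Leniency Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the choice of learner can make the pooled cross-fitted Anderson–Rubin test valid when a generated instrument carries nonvanishing estimation error. In a balanced Gaussian judge design, we allow any order-invariant rule that turns training treatments into a standardized judge-level instrument. When endogeneity may differ across judges, no informative rule is valid. With $K$ folds, a learner of efficiency $e$ at first-stage strength $F$ over-rejects by at least a constant times $\{e/(KF)\}^2$, up to an error that vanishes as the folds grow. With many judges, none dominant, and error correlations bounded by $\bar\rho$, the smallest asymptotic size is exactly $\Pr\{(1+\bar\rho^2e/F)\chi_1^2>q\}$, provided the critical value $q$ is at least $3\{1+(K-1)\bar\rho^2\}$. When endogeneity is the same for all judges, a threshold appears. Among learners based on judge means, asymptotic validity forces $e\le 1/2$, and a rotated leniency instrument attains one half as the number of judges grows.

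## 1. Introduction

In a judge design, the researcher estimates each judge's leniency and uses it as an instrument. Cross-fitting computes this estimate outside the fold in which it is used, so each fold supplies a valid moment. Pooling the folds in an Anderson–Rubin (AR) statistic requires more, because the usual denominator omits the covariances between folds.

Meng (2026, §3.3) extends clustered cross-fitted AR inference to such fold-nested instruments under a rate condition on the construction error. In that paper's simulations, a weak constructed instrument gives coverage of 0.912 at nominal 0.95. This raises the question of how far the extension can go.

Failure of the ordinary leniency measure does not answer the question. A researcher could shrink it, threshold it, bag it, add noise to it, or design a learner specifically to cancel the covariances. We therefore bound the performance of the *best* learner.

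We work in a balanced Gaussian design. A learner is any order-invariant rule that maps training treatments to a standardized judge-level instrument. Its efficiency $e\in[0,1]$ is its squared mean relevance relative to an upper bound that ordinary leniency attains with many judges. The strength $F$ is the expected first-stage $F$ statistic of the judge indicators in the training sample. There are three main results.

- **Every informative learner over-rejects.** Suppose the correlation between the structural and first-stage errors may vary by judge. With a fixed number of folds, correct asymptotic size then forces $e/F\to0$ (Theorem 1). This holds for any number of judges and assumes no smoothness, stability or convergence of the learner.

- **The trade-off between size and efficiency can be found exactly.** With many judges, none of whom dominates the instrument, we give upper and lower bounds on the smallest size. They coincide when the level is small or endogeneity is moderate (Theorem 2). In that range, a single learner is optimal at all strengths for a given size budget.

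- **With a common correlation, the limit is one half.** Among learners based on judge means, efficiency above $1/2$ causes over-rejection. With many judges, rotating the leniency vector by 45 degrees gives efficiency $1/2$ and a uniformly valid test with no variance correction (Theorem 3).

### 1.1 Related literature

Chen, Chen and Lewis (2021) handle weak learned instruments by combining fold-level AR tests with a Bonferroni correction. Scheidegger, Guo and Bühlmann (2025) pool the folds under rate conditions that tighten as the instrument weakens. The precise conditions of Meng's extension are in a supplement that is not part of the posting, and our proofs do not use them.

Variance inflation is well understood for particular learners. For linear jackknife instruments, see Chao et al. (2012), Matsushita and Otsu (2024) and Mikusheva and Sun (2024). He and Yan (2026) derive nonnormal limits for cross-fitted heterogeneity tests. Fava (2026) proves a central limit theorem for local learners and estimates the cross-fold correlation, which is nonnegative in all of that paper's simulations.

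Du et al. (2026) and Pintelas (2026) find the largest variance inflation over order-invariant learners. Those results concern the worst learner. Nachum, Urbanke and Weinberger (2026) give a lower bound for every empirical risk minimizer, but for the mean squared error of cross-validation rather than the size of a test.

The closest result is Theorem 4(ii) of Pintelas (2026). For two folds, zero signal and rotation-equivariant regression rules, it expresses the leading cross-fold covariance through the squared degrees of freedom. Our Lemma 1 gives a related inequality for any number of folds, with signal and without equivariance, and ties it to instrument relevance. The product form of the covariance goes back to Kumar et al. (2013). The step from relevance to sensitivity is the one behind the van Trees inequality (Gill and Levit, 1995). To our knowledge, the size bounds, the exact trade-off and the one-half threshold are new.

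Section 2 sets up the design, Section 3 states the results, and Section 4 evaluates the bounds. Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Model and Identification

### 2.1 Setup

There are $G=Km$ independent clusters, divided into $K\ge2$ folds $I_1,\dots,I_K$ of size $m$. Each cluster contains one case for each of $J$ judges. The treatments and outcomes in cluster $c$ are the $J$-vectors
$$
D_c=\ell+v_c,\qquad Y_c=\tau_0D_c+u_c, \tag{1}
$$
where $\ell$ is the unknown leniency vector. The pairs $(u_{cj},v_{cj})$ are independent and bivariate normal, with zero means, unit variances and correlation $\rho_j$.

This is a partially linear IV model without controls, whose raw instrument is the judge label. The structural error has the same distribution for every judge. The correlation $\rho_j$ describes how judge $j$ responds to the unobserved features of a case.

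Each training sample contains $N=(K-1)m$ clusters. Put
$$
b=\sqrt N\,\ell,\qquad T_k=N^{-1/2}\sum_{c\notin I_k}D_c\sim\mathcal N(b,I_J).
$$

### 2.2 Generated instruments

A **learner** $a$ is a measurable rule that returns a unit vector
$$
a_k=a\big((D_c)_{c\notin I_k};\,\omega_0,\omega_k\big)\in\mathbb R^J
$$
and does not depend on the order of the training clusters. The common seed $\omega_0$ and the identically distributed seeds $\omega_1,\dots,\omega_K$ are independent of each other and of the data. The rule may depend on $J$, $K$ and $m$, and may include any tuning or model selection.

The instrument for a case of judge $j$ in fold $k$ is $\sqrt J\,a_{kj}$. Standardizing it has no asymptotic effect on the test when the ratios of the $K$ unstandardized norms tend to one in probability.

A learner is **mean-based** if it uses the training data only through $T_k$. It is **centered** if $\Pi a_k=a_k$, where $\Pi$ is the centering projection. Ordinary leniency, $\hat\ell_k=\Pi T_k/\lVert\Pi T_k\rVert$, has both properties.

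### 2.3 Strength and efficiency

Fix $F>1$, write $\lambda=F-1$, and draw $b\sim\mathcal N(0,\lambda I_J)$. Then $\mathbb E\lVert T_k\rVert^2/J=F$. Define the **efficiency** of a learner by
$$
e_F(a)=\frac{(\mathbb E\,a_1'T_1)^2}{JF}. \tag{2}
$$
The Cauchy–Schwarz inequality gives $e_F(a)\le1$. Ordinary leniency has $e_F\to1$ as $J\to\infty$.

Given the training data, the mean of $b$ is $(\lambda/F)T_1$. Hence
$$
e_F(a)=(\mathbb E\,\Gamma_1)^2,\qquad \Gamma_k=\frac{a_k'b}{\lambda\sqrt{J/F}}.
$$
Here $\Gamma_k$ is the normalized relevance of the instrument in fold $k$.

## 3. Estimation and Inference

### 3.1 The cross-fitted statistic

For a tested value $t$, let $\hat S_c(t)=a_k'(Y_c-tD_c)$ for $c\in I_k$, and
$$
\mathrm{AR}(t)=\frac{\big(\sum_c\hat S_c(t)\big)^2}{\sum_c\hat S_c(t)^2}. \tag{3}
$$
For a centered learner, fitted outcome and treatment intercepts cancel within each cluster. Thus (3) is the clustered statistic of Meng (2026, eq. (3)), and the only estimation error comes from the instrument. Given the training data, the score has mean $(\tau_0-t)a_k'\ell$, so $e_F$ measures the squared mean drift of the test.

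Fix $\alpha\in(0,1)$ and $\bar\rho\in(0,1]$, and let $q=z^2$ be the $1-\alpha$ quantile of $\chi_1^2$, with $z>0$. Define
$$
\mathrm{Size}(a)=\sup_{b\in\mathbb R^J}\ \sup_{\max_j|\rho_j|\le\bar\rho}\Pr\{\mathrm{AR}(\tau_0)>q\}.
$$
Let $\mathrm{Size}_0(a)$ be the same supremum restricted to $\rho_1=\dots=\rho_J$.

### 3.2 A lower bound for every learner

A learner cannot respond to a judge's leniency without also responding to the noise in that judge's training cases. Two folds therefore respond to each other's noise. When the $\rho_j$ may differ, no learner can cancel the resulting covariance under all null laws.

**Theorem 1 (Relevance forces over-rejection).** *There are constants $\kappa_\alpha,C_\alpha>0$, depending only on $\alpha$, such that for all $J\ge1$, $K\ge2$, $m\ge1$, $F>1$ and every learner,*
$$
\mathrm{Size}(a)\ \ge\ \alpha+\kappa_\alpha\left(\frac{\bar\rho\,e_F(a)}{KF}\right)^2-C_\alpha m^{-1/3}.
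$$

For fixed $K$ and $F$, correct size as $m\to\infty$ thus requires $e_F\to0$. This holds even for fixed $J$, when clusters have bounded size and every null cluster score is exactly standard normal. The proof averages over the distribution of $b$ used in (2). The over-rejection therefore occurs at the strength where the learner is informative, and not only at $b=0$.

### 3.3 The trade-off between size and efficiency

Call a sequence of learners **diffuse** at $F$ if $\mathbb E\sum_ja_{1j}^4\to0$ when $b\sim\mathcal N(0,\lambda I_J)$. This excludes instruments dominated by a few judges. Put
$$
\Psi(s)=\Pr(s\chi_1^2>q),\qquad L=1+(K-1)\bar\rho^2,
$$
and let $\check\Psi$ be the greatest convex minorant of $\Psi$ on $[0,L]$.

**Theorem 2 (Smallest attainable size).** *Fix $K$, and let $J,m\to\infty$ at any relative rate.*

*(i) If the learners are diffuse at a fixed $F>1$ and $e_F(a)\to e$, then*
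$$
\liminf\mathrm{Size}(a)\ge\check\Psi(1+\bar\rho^2e/F).
$$

*(ii) For each $x\in(0,1]$, there are centered, mean-based learners with*
$$
\limsup\mathrm{Size}(a)\le\Psi(1+\bar\rho^2x)
$$
*that, at every fixed $F>1$, are diffuse and satisfy $e_F(a)\to\min\{1,xF\}$.*

*(iii) If $q\ge3L$, the smallest asymptotic size of diffuse learners with limiting efficiency $e\in(0,1]$ at $F$ is*
$$
\Pr\{(1+\bar\rho^2e/F)\chi_1^2>q\}.
$$

The learner in (ii) dilutes ordinary leniency according to the observed strength. Let $d$ be a uniformly distributed centered unit vector drawn from the common seed, and set
$$
a_k\ \propto\ \sqrt{\hat e_k}\,\hat\ell_k+\sqrt{1-\hat e_k}\,d,
\qquad \hat e_k=\min\{1,\ x\lVert\Pi T_k\rVert^2/J\}. \tag{4}
$$
In the range covered by (iii), no diffuse learner with the same size budget is asymptotically more efficient at any $F$. That range includes $(K-1)\bar\rho^2\le0.28$ at the 5% level and $(K-1)\bar\rho^2\le1.21$ at the 1% level.

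### 3.4 A common correlation

When all judges share one correlation, a learner can offset the covariance by responding to other judges' data. Doing so costs efficiency.

For $J\ge3$, choose a space of centered vectors of even dimension at least $J-2$, and let $\Pi_0$ be its projection. Split this space into orthogonal planes. Let $A$ rotate each plane by a right angle and vanish on the orthogonal complement of the space. The **rotated leniency** instrument is
$$
a_k=\frac{(\Pi_0+A)T_k}{\lVert(\Pi_0+A)T_k\rVert}. \tag{5}
$$
Apart from centering, one version of this rule pairs the judges and replaces each pair's leniencies $(y_1,y_2)$ by $(y_1+y_2,\ y_2-y_1)$.

**Theorem 3 (The one-half threshold).**

*(i) Suppose that the learner is mean-based or that $K=2$. For all $J$, $m$ and $F>1$,*
$$
\mathrm{Size}_0(a)\ \ge\ \alpha+\kappa_\alpha\left(\frac{\bar\rho\,(2e_F(a)-1)_+}{KF}\right)^2-C_\alpha m^{-1/3}.
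$$

*(ii) Fix $K$ and let $J,m\to\infty$. For the learner (5), the null rejection probability tends to $\alpha$ uniformly over $b\in\mathbb R^J$ and common correlations in $[-1,1]$. Its efficiency tends to $1/2$ at every fixed $F>1$.*

The threshold does not depend on $K$, $F$, $\alpha$ or $\bar\rho$.

### 3.5 Extensions

The obstruction in Theorem 1 does not need correlations of both signs or a continuous treatment.

**Proposition 1 (Other null classes).**

*(i) If size is computed over $\rho_j\in[0,\bar\rho]$ only, Theorem 1 holds with $e_F/F$ replaced by $e_F^2/(4KF^2)$.*

*(ii) Let the $D_{cj}$ be independent $\mathrm{Bernoulli}(p_j)$. Define $e_F$ by (2), with $T_k=N^{-1/2}\sum_{c\notin I_k}(2D_c-\mathbf 1)$ and independent $p_j\sim\mathrm{Beta}(\nu,\nu)$, where $\nu=N/(2\lambda)$. Fix $J$, $K$ and $F$, and let $m\to\infty$. For every sequence of learners, there are null laws with rejection probability at least*
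$$
\alpha+\kappa_\alpha\{\bar\rho\,e_F/(KF)\}^2-o(1).
$$
*Under these laws, cases are independent. Each $u_{cj}$ has mean zero, variance in $[1/2,1]$ and fourth moment at most 3.*

A learner that changes sign at random can have $e_F=0$ and still produce drift. The realized drift of (3) is proportional to $\bar\Gamma=K^{-1}\sum_k\Gamma_k$, and the next result bounds its mean square.

**Proposition 2 (Mean squared drift).** *In model (1), fix $K$ and $F$, and let $J,m\to\infty$. If $\limsup\mathrm{Size}(a)\le\alpha$, then $\limsup\mathbb E\,\bar\Gamma^2\le1/K$.*

On the same scale, ordinary leniency tested on one fold alone has squared drift $1/K$. By this measure, a valid pooled test gains nothing over a single split.

## 4. Numerical Illustration

Table 1 evaluates Theorem 2 at $\alpha=0.05$ and $\bar\rho=1$, which lies outside the exact range.

**Table 1.** Smallest asymptotic size of diffuse learners. Entries are rounded outward.

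| $e/F$ | Lower bound, $K=2$ | Lower bound, $K=5$ | Upper bound, any $K$ |
|---|---|---|---|
| 0.10 | 0.061 | 0.052 | 0.062 |
| 0.25 | 0.078 | 0.064 | 0.080 |
| 0.50 | 0.107 | 0.085 | 0.110 |
| 0.80 | 0.141 | 0.110 | 0.145 |

The function $\Psi$ is convex below $q/3$ and concave above it. A tangent taken below $q/3$ therefore lies under $\Psi$ on $[0,L]$ if it does so at $L$. The tangents at $1$ and $0.68$ give, for $y\ge0$,
$$
\check\Psi(1+y)\ge0.05+0.1145y\quad(L=2),\qquad
\check\Psi(1+y)\ge0.0439+0.0827y\quad(L=5).
$$
For $K=5$ we report the better of the bounds for $\bar\rho=1/2$ and $\bar\rho=1$.

## 5. Discussion and Conclusion

With judge-specific endogeneity, asymptotic validity of (3) for fixed $K$ requires $e/F\to0$ throughout our class of learners. Conditions on the construction error can be reformulated, but no learner in the class extends validity to an informative instrument at bounded $F$.

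The strength of the generated scalar instrument does not reveal the problem. Its concentration $G(a_k'\ell)^2$ has mean at least $eJ\lambda^2/F$, which diverges with $J$ while the distortion persists. The relevant diagnostic is the $F$ statistic of the judge indicators.

The bounds concern statistic (3) and the learners of Section 2.2. They do not apply to single splits, sequential training (Luedtke and van der Laan, 2016), or the variance corrections cited above. Nor do they cover instruments trained on outcomes or varying with case covariates.

Two gaps remain. We have not determined the smallest size when $q<3L$. For $K\ge3$, we have proved the one-half bound only for mean-based learners.

## Appendix. Proofs

### A.1 Two lemmas

Put
$$
U_k=m^{-1/2}\sum_{c\in I_k}u_c,\qquad V_k=m^{-1/2}\sum_{c\in I_k}v_c,\qquad S=K^{-1/2}\sum_ka_k'U_k.
$$
Then $\mathrm{AR}(\tau_0)=S^2/\hat\sigma^2$, where $\hat\sigma^2=G^{-1}\sum_c\hat S_c(\tau_0)^2$, and
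$$
T_k=b+(K-1)^{-1/2}\sum_{l\ne k}V_l. \tag{6}
$$
Given its training data and the seeds, a fold's scores are independent standard normals. Thus $\hat\sigma^2$ is an average of $K$ variables distributed as $\chi_m^2/m$, and under every null law
$$
\mathbb E(\hat\sigma^2-1)^2\le2/m. \tag{7}
$$

All lower bounds use the following mixture of null laws. Draw $b\sim\mathcal N(0,\lambda I_J)$. Independently of $b$, the $v_c$ and the seeds, draw a vector $\varepsilon\in[-1,1]^J$. For $\rho\in[0,\bar\rho]$ and further independent standard normals $\eta_{cj}$, set
$$
u_{cj}=\rho\varepsilon_jv_{cj}+(1-\rho^2\varepsilon_j^2)^{1/2}\eta_{cj}. \tag{8}
$$
Given $(b,\varepsilon)$, this is model (1) with $\rho_j=\rho\varepsilon_j$. Define
$$
W_j=K^{-1/2}\sum_ka_{kj}V_{kj},\qquad H=\sum_j\varepsilon_jW_j,\qquad R=K^{-1}\sum_{k,j}\varepsilon_j^2a_{kj}^2\in[0,1].
$$
Conditionally on everything except $\eta$,
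$$
S\sim\mathcal N(\rho H,\ 1-\rho^2R). \tag{9}
$$
The learner sees no outcomes, so the law of $(H,R)$ does not depend on $\rho$. Write $\Delta=\mathbb E(H^2-R)$.

Let $\mathcal F$ be generated by $b$, $\omega_0$ and the treatments in folds $3,\dots,K$. Define the $J\times J$ matrix
$$
M=\mathbb E[a_1V_2'\mid\mathcal F].
$$

**Lemma 1.** *We have $\sum_{i,j}M_{ij}^2\le1$,*
$$
\Delta=(K-1)\sum_{i,j}\mathbb E[\varepsilon_i\varepsilon_j]\,\mathbb E[M_{ij}M_{ji}], \tag{10}
$$
*and*
$$
(K-1)\sum_j\mathbb EM_{jj}^2\ \ge\ \frac{K-1}{J}\,\mathbb E(\operatorname{tr}M)^2\ \ge\ \frac{e_F}{F}. \tag{11}
$$

*Proof.* Given $\mathcal F$, the coordinates of $V_2$ are orthonormal. Bessel's inequality and $\lVert a_1\rVert=1$ give the first claim.

Expand $H^2$ over pairs of folds. Since $V_k$ is independent of $(a_k,\varepsilon)$, the equal-fold terms contribute $\mathbb ER$. Given $\mathcal F$, the pairs (fold 2 treatments, $\omega_1$) and (fold 1 treatments, $\omega_2$) are independent and identically distributed. By order invariance, so are $a_1V_2'$ and $a_2V_1'$. Hence
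$$
\mathbb E[a_{1i}V_{1i}\,a_{2j}V_{2j}\mid\mathcal F]=M_{ij}M_{ji}.
$$
All $K(K-1)$ ordered pairs of distinct folds contribute equally, which proves (10).

By symmetry, (6), and the conditional mean of $b$,
$$
\mathbb E\operatorname{tr}M=\mathbb E\,a_1'V_2
=\frac{\mathbb E\,a_1'(T_1-b)}{\sqrt{K-1}}
=\frac{\mathbb E\,a_1'T_1}{F\sqrt{K-1}}.
$$
Now (11) follows from the Cauchy–Schwarz and Jensen inequalities and (2). ∎

The next lemma turns excess variance into over-rejection without assuming that $S$ is close to normal.

**Lemma 2.** *There are $\kappa_\alpha,C_\alpha>0$ such that, if $\Delta\ge x$ for some $x\in[0,1]$, then for some $\rho\in[0,\bar\rho]$ the mixture satisfies*
$$
\Pr\{\mathrm{AR}(\tau_0)>q\}\ge\alpha+\kappa_\alpha(\bar\rho x/K)^2-C_\alpha m^{-1/3}.
$$

*Proof.* Let $\xi$ be standard normal with density $\varphi$, and put $r(y,s)=\Pr(|y+\sqrt{1-s}\,\xi|>z)$. On $\mathbb R\times[0,1/2]$, this function is even in $y$ and has bounded derivatives of each order. Moreover,
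$$
r(0,0)=\alpha,\qquad r_s(0,0)=-z\varphi(z),\qquad r_{yy}(0,0)=2z\varphi(z).
$$
Taylor's theorem and $2sy^2\le s^2+y^4$ give a constant $C>0$, depending only on $\alpha$, with
$$
|r(y,s)-\alpha-z\varphi(z)(y^2-s)|\le C(y^4+s^2).
$$

Each sum $\sum_j\varepsilon_ja_{kj}V_{kj}$ is conditionally normal with mean zero and variance at most one. Minkowski's inequality therefore gives $\mathbb EH^4\le3K^2$. For $\rho^2\le1/2$, (9) yields
$$
\Pr(|S|>z)\ge\alpha+z\varphi(z)\rho^2x-4CK^2\rho^4.
$$
Take $\rho^2=\delta\bar\rho^2x/K^2$ with $\delta=\min\{1/2,\ z\varphi(z)/(8C)\}$. The right side is then at least $\alpha+\kappa_\alpha(\bar\rho x/K)^2$, where $\kappa_\alpha=\delta z\varphi(z)/2$.

By (9), the density of $S$ is at most $\pi^{-1/2}$. With (7), for any $h>0$,
$$
\Pr(\mathrm{AR}>q)\ge\Pr\{|S|>z(1+h)\}-\Pr(\hat\sigma^2>1+h)
\ge\Pr(|S|>z)-\frac{2zh}{\sqrt\pi}-\frac{2}{mh^2}.
$$
Take $h=m^{-1/3}$. ∎

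### A.2 Proof of Theorem 1

Let the $\varepsilon_j$ be independent fair signs. Only the diagonal terms of (10) remain, so (11) gives $\Delta\ge e_F/F$. Apply Lemma 2, and note that the rejection probability under the mixture is at most $\mathrm{Size}(a)$. ∎

### A.3 A limit theorem for the constructions

Fix a sequence of null laws, with $K$ fixed and $J\to\infty$. Put
$$
\bar U=K^{-1/2}\sum_kU_k,\qquad Q(B)=\{JK(K-1)\}^{-1/2}\sum_{k\ne l}U_k'BV_l.
$$
The variable $Q(B)$ has mean zero, and the Gaussian fourth-moment formula gives
$$
\operatorname{Var}Q(B)=J^{-1}\sum_{i,j}\big(B_{ij}^2+\rho_i\rho_jB_{ij}B_{ji}\big). \tag{12}
$$

**Lemma 3.** *Let $B$ be block diagonal, with blocks of size at most two and uniformly bounded entries. Let $h\in\mathbb R^J$ be independent of the data. If $\lVert h\rVert^2\to\sigma_1^2$ in probability and $\operatorname{Var}Q(B)\to\sigma_2^2$, then*
$$
h'\bar U+Q(B)\Rightarrow\mathcal N(0,\sigma_1^2+\sigma_2^2).
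$$

*Proof.* By conditioning and passing to subsequences, we may take $h$ nonrandom. The contributions of different blocks are independent.

Call a block heavy if its part of $h$ has squared norm above $J^{-1/2}$. There are $O(\sqrt J)$ heavy blocks, so their quadratic terms have total variance $O(J^{-1/2})$ and can be dropped. Their linear terms are exactly normal.

For the other blocks, the fourth moments of the contributions sum to $O(J^{-1/2})$. Their linear and quadratic terms are uncorrelated, because odd Gaussian moments vanish. Lyapunov's theorem, applied along subsequences on which the variances converge, completes the proof. ∎

### A.4 Proof of Theorem 2

*Part (i).* Use fair signs and $\rho=\bar\rho$ in (8). Given $b$, the treatments and the seeds,
$$
S=\bar\rho\sum_j\varepsilon_jW_j+\sqrt{1-\bar\rho^2}\,\xi,
$$
where $\xi$ is an independent standard normal. The conditional variance is
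$$
\Lambda=1-\bar\rho^2+\bar\rho^2\sum_jW_j^2.
$$
Lemma 1 gives $\mathbb E\Lambda\ge1+\bar\rho^2e_F/F$.

Let $\delta_J=\mathbb E\sum_ja_{1j}^4\to0$. Hölder's inequality gives $\mathbb E\sum_jW_j^4\le3K^2\delta_J$. Also $\sum_jW_j^2\le\sum_{k,j}a_{kj}^2V_{kj}^2$, so
$$
\mathbb E(\Lambda-L)_+\le\sum_k\mathbb E\Big|\sum_ja_{kj}^2(V_{kj}^2-1)\Big|\le K\sqrt{2\delta_J}.
$$
Consequently,
$$
\liminf\mathbb E\min(\Lambda,L)\ge1+\bar\rho^2e/F. \tag{13}
$$

Replace the signs one at a time by standard normals. Their first three moments agree, so for a smooth $f$ with bounded derivatives,
$$
|\mathbb Ef(S)-\mathbb Ef(\sqrt\Lambda\,\xi)|\le\tfrac16\lVert f^{(4)}\rVert_\infty\,\mathbb E\sum_jW_j^4\to0.
$$
For $q'>q$, choose such an $f$ with values in $[0,1]$, equal to zero on $\{y^2\le(q+q')/2\}$ and to one on $\{y^2\ge q'\}$. By (7),
$$
\Pr(\mathrm{AR}>q)\ge\mathbb Ef(S)-o(1)\ge\mathbb E\,\Psi\{(q/q')\min(\Lambda,L)\}-o(1).
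$$
Take the lower limit and let $q'\downarrow q$, using uniform continuity of $\Psi$ on $[0,L]$. The function $\check\Psi\le\Psi$ is convex, continuous and nondecreasing. Jensen's inequality and (13) finish the proof.

*Part (ii).* Use (4), and take any sequence of null laws. Put $F_J=1+\lVert\Pi b\rVert^2/J$. Pass to a subsequence on which
$$
1/F_J\to\gamma\in[0,1],\qquad J^{-1}\sum_j\rho_j^2\to\varrho\le\bar\rho^2.
$$
The variable $\lVert\Pi T_k\rVert^2$ has mean $JF_J-1$ and variance at most $4JF_J$, so its ratio to $JF_J$ tends to one in probability. Hence $\hat e_k\to e_*=\min(1,x/\gamma)$ in probability, with $e_*=1$ if $\gamma=0$.

Since $\mathbb E(d'\hat\ell_k)^2=1/(J-1)$, the normalizing factor in (4) tends to one. Both $\hat\ell_k'U_k$ and $d'U_k$ are standard normal. Using (6), we obtain
$$
S=h'\bar U+\sqrt{e_*\gamma}\,Q(\Pi)+o_p(1),\qquad
h=\sqrt{\frac{e_*}{JF_J}}\,\Pi b+\sqrt{1-e_*}\,d,
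$$
where $\lVert h\rVert^2\to1-e_*\gamma$ in probability.

By (12), $\operatorname{Var}Q(I-\Pi)\le2/J$ and $\operatorname{Var}Q(I)\to1+\varrho$. Lemma 3 and (7) give
$$
\mathrm{AR}(\tau_0)\Rightarrow(1+\varrho\,e_*\gamma)\chi_1^2.
$$
Because $e_*\gamma\le x$ and the sequence of laws was arbitrary, the size bound follows.

Now draw $b\sim\mathcal N(0,\lambda I_J)$. Then $a_1'T_1/\sqrt{JF}\to\min(1,xF)^{1/2}$ in probability. Its second moment is at most one, so its mean converges too. This proves the efficiency claim. Finally, $a_1$ is uniform on the centered unit sphere, so $\mathbb E\sum_ja_{1j}^4=O(1/J)$.

*Part (iii).* We have $\Psi'(s)=zs^{-3/2}\varphi(z/\sqrt s)$, so $\Psi''(s)$ has the sign of $q-3s$. If $q\ge3L$, then $\check\Psi=\Psi$ on $[0,L]$. Combine (i) with (ii) at $x=e/F$. ∎

### A.5 Proof of Theorem 3

*Part (i).* Take $\varepsilon_j=1$ for all $j$, so that $\Delta=(K-1)\mathbb E\operatorname{tr}(M^2)$. We show that
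$$
\Delta\ge(2e_F-1)/F. \tag{14}
$$
Lemma 2 then gives the result when $e_F\ge1/2$. Otherwise take $\rho=0$, so that $S$ is standard normal, and use the last step in the proof of Lemma 2.

Condition on $\omega_0$. Put $X_k=T_k/\sqrt F$ and $g(X_1)=\mathbb E[a_1\mid X_1]$, so that $\lVert g\rVert\le1$. Replacing $a_1$ by $g(X_1)$ leaves $M$ unchanged. For a mean-based learner, this replacement only integrates out $\omega_1$. For $K=2$, the claim follows from $V_2=T_1-b$ and sufficiency of $T_1$ for $b$. As in Lemma 1,
$$
\mathbb E\operatorname{tr}(M^2)=\mathbb E[g(X_1)'V_1\ g(X_2)'V_2].
$$

We claim that every square-integrable $g:\mathbb R^J\to\mathbb R^J$ satisfies, with $X$ standard normal,
$$
(K-1)F\,\mathbb E[g(X_1)'V_1\ g(X_2)'V_2]\ \ge\ \frac{2\{\mathbb E\,X'g(X)\}^2}{J}-\mathbb E\lVert g(X)\rVert^2. \tag{15}
$$
Since $V_k$ is independent of $X_k$, both sides are continuous in $g\in L^2$. We may therefore assume that $g$ is a polynomial.

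The vectors $X_1,X_2,V_1,V_2$ are jointly Gaussian, and each is standard. With $\beta^2=1/\{(K-1)F\}$ and $\theta=1-\beta^2\in(0,1)$,
$$
\operatorname{Cov}(X_1,X_2)=\theta I,\qquad
\operatorname{Cov}(X_1,V_2)=\operatorname{Cov}(X_2,V_1)=\beta I.
$$
The other cross-covariances are zero. Integrating by parts in $V_1$ and then in $V_2$ shows that the left side of (15) equals
$$
\sum_{i,j}\mathbb E[\partial_jg_i(X_1)\,\partial_ig_j(X_2)]
=\sum_{n\ge1}\theta^{n-1}\,\mathbb E\operatorname{tr}\{(\nabla g^{(n)}(X))^2\}. \tag{16}
$$
Here $g^{(n)}$ is the Hermite component of $g$ of degree $n$. The equality is Mehler's formula, since derivatives of $g^{(n)}$ have Hermite degree $n-1$.

For a polynomial vector field $f$, two integrations by parts give the standard identity (Nualart, 2006, §1.3)
$$
\mathbb E(X'f-\operatorname{div}f)^2=\mathbb E\lVert f\rVert^2+\mathbb E\operatorname{tr}\{(\nabla f)^2\}.
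$$
The left side is nonnegative, so each term of (16) with $n\ge2$ is at least $-\mathbb E\lVert g^{(n)}\rVert^2$.

For $n=1$, write $g^{(1)}(X)=BX$, so that $\operatorname{tr}B=\mathbb E\,X'g(X)$. With $B_s=(B+B')/2$,
$$
\operatorname{tr}(B^2)=2\operatorname{tr}(B_s^2)-\operatorname{tr}(B'B)\ge\frac{2(\operatorname{tr}B)^2}{J}-\mathbb E\lVert g^{(1)}\rVert^2.
$$
Summing over $n$ proves (15). Averaging over $\omega_0$ and applying Jensen's inequality gives (14).

*Part (ii).* Let $B=\Pi_0+A$. Then
$$
B'B=2\Pi_0,\qquad B+B'=2\Pi_0,\qquad \operatorname{tr}(B^2)=\operatorname{tr}(2A)=0.
$$
Take any sequence of null laws with a common correlation. Put $F_J=1+\lVert\Pi_0b\rVert^2/J$, and pass to a subsequence with $1/F_J\to\gamma$. As in A.4, $\lVert\Pi_0T_k\rVert^2/(JF_J)\to1$ in probability. Hence
$$
S=h'\bar U+\sqrt{\gamma/2}\,Q(B)+o_p(1),\qquad h=\frac{Bb}{\sqrt{2JF_J}},\qquad \lVert h\rVert^2\to1-\gamma.
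$$

With a common correlation, the law of the errors is unchanged by an orthogonal change of basis. We may therefore take $B$ block diagonal. By (12) and $\operatorname{tr}(B^2)=0$, we have $\operatorname{Var}Q(B)\to2$. Lemma 3 gives $S\Rightarrow\mathcal N(0,1)$. With (7), this proves uniform validity.

Finally, $a_1'T_1=\lVert\Pi_0T_1\rVert/\sqrt2$, so $e_F\to1/2$. ∎

### A.6 Proof of Proposition 1

*Part (i).* Put $x=e_F/F\le1$, and let the $\varepsilon_j$ be independent Bernoulli variables with mean $p=x/(2K)$. By Lemma 1, $\operatorname{tr}(M^2)\ge-1$ and
$$
\Delta\ge p(1-p)x-p^2(K-1)\ge px-p^2K=\frac{x^2}{4K}.
$$
Apply Lemma 2.

*Part (ii).* Put $v_{cj}=2(D_{cj}-p_j)$ and $b_j=\sqrt N(2p_j-1)$. Define $u_{cj}$ by (8), with fair signs and the value of $\rho$ chosen in Lemma 2 for $x=e_F/F$.

Equations (6) and (9) still hold. Beta conjugacy gives $\mathbb E[b\mid\text{training data}]=(\lambda/F)T_1$, so (11) holds as well. Moreover,
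$$
\mathbb E[v_{cj}^2\mid p_j]=1-b_j^2/N,\qquad \mathbb E[v_{cj}^4\mid p_j]\le4/3,\qquad \mathbb Eb_j^2\le\lambda.
$$
These bounds give $e_F\le1$, $\mathbb EH^4\le3K^2$, and the stated moments of $u_{cj}$.

The cross-fold terms in (10) are unchanged, and the equal-fold terms fall short of $\mathbb ER$ by at most $J\lambda/N$. Thus $\Delta\ge e_F/F-J\lambda/N$.

Within a fold, the scores are conditionally independent with bounded fourth moments. Their conditional variance differs from one by at most $\lVert b\rVert^2/N$, so $\hat\sigma^2\to1$ in probability. The proof of Lemma 2 now applies with an $o(1)$ remainder. ∎

### A.7 Proof of Proposition 2

Write $b=(\lambda/F)T_1+\zeta$, where $\zeta\sim\mathcal N(0,(\lambda/F)I_J)$ is independent of the training data and the seeds. It follows that $\mathbb E\Gamma_1^2\le1+1/(\lambda J)$ and $T_1-b=(b-F\zeta)/\lambda$. With $\bar D$ the training mean,
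$$
a_1'V_2=\frac{a_1'b-Fa_1'\zeta}{\lambda\sqrt{K-1}}+m^{-1/2}\sum_{c\in I_2}a_1'(D_c-\bar D).
$$

Given the unordered training sample and the seeds, $a_1$ is fixed and fold 2 is a simple random subsample. The last term therefore has conditional second moment at most $a_1'\hat\Sigma a_1$, where $\hat\Sigma$ is the sample covariance matrix of the training treatments. The expectation of this bound is at most
$$
\{\mathbb E\operatorname{tr}(\hat\Sigma^2)\}^{1/2}=\{J+J(J+1)/(N-1)\}^{1/2}=o(J).
$$
Since $\mathbb E(a_1'\zeta)^2\le1$, we obtain
$$
J^{-1/2}a_1'V_2=\frac{\Gamma_1}{\sqrt{(K-1)F}}+o_{L^2}(1).
$$

Given $\mathcal F$, the variables $\Gamma_1$ and $\Gamma_2$ are independent and identically distributed. With fair signs, (10) and (11) yield
$$
\Delta\ge\frac{\mathbb E\{\mathbb E[\Gamma_1\mid\mathcal F]^2\}}{F}-o(1)=\frac{\mathbb E\,\Gamma_1\Gamma_2}{F}-o(1).
$$
Here $\Delta\ge0$, so Lemma 2 with $x=\min(\Delta,1)$ shows that correct asymptotic size forces $\Delta\to0$. Hence
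$$
\mathbb E\bar\Gamma^2=K^{-1}\mathbb E\Gamma_1^2+(1-K^{-1})\,\mathbb E\Gamma_1\Gamma_2\le K^{-1}+o(1).\qquad∎
$$
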